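# A provable obstruction to reaching all bi-Lipschitz maps by stacking convex gradient layers

Claude

*Autonomous unpublished manuscript*

## Abstract

The bi-Lipschitz neural network (BLNN) of Kinoshita and Toyoizumi certifies its two constants by design, but it represents only gradients of convex functions. The proposed remedy is to stack several BLNNs and accept a looser certificate. We ask whether this loss is always finite, as it is for linear maps of positive determinant. We prove that it is not. In every dimension $d\ge2$, a generic $C^1$ diffeomorphism of the cube near the identity agrees with no finite stack on any open set. At any fixed depth, approximating it forces the certified Lipschitz constant to diverge. The obstruction is sharp in two respects. For targets within $\delta$ of the identity, either Hölder control of the Jacobian or one additional coordinate gives bounded depth and certified distortion $1+O(\delta^{1/2})$. Without them, even unlimited depth cannot beat $1+c\delta^{2/5}$.

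## 1 Introduction

### 1.1 Background

Bi-Lipschitz architectures bound how much a network can stretch or contract distances. They are used in normalizing flows and uncertainty estimation. Such a bound is most useful when the constants certified by the architecture are close to those of the function being learned.

Kinoshita and Toyoizumi (2024) achieve this with one unit. Their BLNN applies the Legendre-Fenchel transformation to a convex neural network and returns the gradient of a smooth, strongly convex function. Its Jacobian is symmetric, so it misses most bi-Lipschitz maps, including most monotone ones. They suggest composing several units, giving up some tightness in exchange for expressive power (their Section 3.9 and Appendix F.4).

This raises the question of how much tightness must be given up. Known results suggest that the loss is finite. Every matrix of positive determinant is a product of five positive definite matrices (Ballantine, 1968). Abdelgalil and Georgiou (2026) recently obtained a nonlinear factorization theorem for $C^\infty$ diffeomorphisms. However, a bi-Lipschitz prior controls only one derivative, and neither result addresses nonlinear maps of that regularity.

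### 1.2 Contributions

First, we show that the loss is infinite for a generic $C^1$ target, however close it is to the identity. This follows from an explicit approximation lower bound for arbitrary superpositions of Lipschitz gradient maps, a result in the spirit of Hilbert's thirteenth problem. Second, we prove a lower bound on the certified distortion that holds at every depth. Finally, we show that Hölder regularity of the Jacobian, or a single zero-padded coordinate, removes the obstruction.

**Organization** Section 2 states the problem and reviews earlier work. Section 3 presents the lower bounds and Section 4 the positive results. Proofs are in the appendices.

**Notation** Throughout, $d\ge2$ and $Q=[0,1]^d$. Norms are Euclidean or operator norms unless specified. The components of a map $v$ are $v^k$, its Jacobian is $Dv$, and its Lipschitz constant is $\operatorname{Lip}(v)$. A function is $L$-smooth if its gradient is $L$-Lipschitz. The $k$-fold iterated exponential is $\exp^{(k)}$. Positive constants $c,C$ depend only on $d$ and may change from line to line.

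## 2 Preliminaries

### 2.1 Definition

**Definition 2.1 (stack).** Let $0<\alpha\le L$. An *$(\alpha,L)$-layer* is the gradient of an $\alpha$-strongly convex, $L$-smooth function on $\mathbb R^d$. A *stack* of depth $n$ is a composition $T=T_n\circ\cdots\circ T_1$ of $(\alpha_i,L_i)$-layers. Its *certified Lipschitz constant* is $\prod_iL_i$, and its *certified distortion* is $\prod_iL_i/\alpha_i$.

An $(\alpha,\beta)$-BLNN with $\alpha>0$ is an $(\alpha,\alpha+\beta)$-layer, and BLNNs approximate all such layers (Kinoshita and Toyoizumi, 2024, Section 3.4). Our lower bounds therefore hold whatever the size of the convex networks inside the units.

### 2.2 Targets Near the Identity

We consider targets $\mathrm{id}+v$ with $\operatorname{Lip}(v)\le\delta<1$. These maps are strongly monotone and isotopic to the identity, and their true distortion is at most $(1+\delta)/(1-\delta)$. Let $\mathcal V$ be the Banach space of $C^1$ maps $v:\mathbb R^d\to\mathbb R^d$ that vanish outside $Q$, normed by $\operatorname{Lip}(v)$. A property is *generic* if it holds on a countable intersection of dense open subsets of $\mathcal V$.

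### 2.3 Related Works

**Factorization** Compositions of convex gradients also appear in the flows of Huang et al. (2021). The closest theoretical result is that of Abdelgalil and Georgiou (2026), who factor smooth diffeomorphisms into optimal transport maps using the Nash–Moser theorem. Familiar obstructions to factorization come from winding (Freedman and He, 1988) or orientation (Zhang et al., 2020). Neither applies to the targets above.

**Prescribed Jacobians** Positive Hölder densities are Jacobian determinants of diffeomorphisms (Dacorogna and Moser, 1990). Some continuous ones are not determinants of any bi-Lipschitz map (Burago and Kleiner, 1998; McMullen, 1998), and this failure is generic (Dymond et al., 2018). These theorems do not answer our question, since our target is already a diffeomorphism. We do borrow their strategy of forcing a bounded quantity to increase from scale to scale. Our nested strips are related to the laminates used by Conti et al. (2005) for the non-inequality of Ornstein (1962).

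**Superpositions** Lipschitz functions of $d$ variables are not all superpositions of Lipschitz functions of fewer variables (Vitushkin, 1954). This can be proved by comparing metric entropies (Kolmogorov and Tikhomirov, 1959). That comparison fails here, because Lipschitz gradients and general Lipschitz maps both have $\epsilon$-entropy of order $\epsilon^{-d}$.

## 3 Limits of Stacking

### 3.1 Additional Definitions

We work with a class larger than stacks, which is better suited to induction.

**Definition 3.1 (circuit).** A *gradient gate* is a partial derivative $\partial_k\phi$ of a $1$-smooth function $\phi:\mathbb R^d\to\mathbb R$. A *thin gate* is any $1$-Lipschitz function $\mathbb R^{d-1}\to\mathbb R$. A *circuit* with input $x\in\mathbb R^d$ computes
$$z_i=f_i\big(W_i(x,z_1,\dots,z_{i-1})\big)\quad(1\le i\le n),\qquad F(x)=W_{n+1}(x,z_1,\dots,z_n)+b,$$
where the $f_i$ are gates and the $W_i$ are linear. Its *size* counts two for each gradient gate and one for each thin gate. We write $\mathcal C(s,M)$ for the real-valued circuits of size at most $s$ with all $\|W_i\|\le M$.

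Let $\mathcal L$ be the set of $1$-Lipschitz real functions on $\mathbb R^d$ that vanish outside $Q$. The worst-case approximation error is
$$e(s,M)=\sup_{g\in\mathcal L}\ \inf_{F\in\mathcal C(s,M)}\|g-F\|_{L^\infty(Q)}.$$

### 3.2 Superpositions of Gradient Maps

**Theorem 3.2.** There is an integer $C=C(d)$ such that, for all $s\ge0$ and $M\ge2$,
$$e(s,M)\ge\frac1{\exp^{(3s+C)}(M)}.$$

The proof is in Appendix B.1. It rests on the identity $\partial_1(\partial_2\phi)=\partial_2(\partial_1\phi)$. The left side shows that the mean of the mixed derivative hardly changes when we restrict it to finely spaced horizontal strips. The right side shows the same for vertical strips.

A general Lipschitz function has no such constraint. It can be made locally constant on the intersection of the two families of strips, which leaves room to insert small copies of itself without increasing its slope. A gradient gate cannot reset its mixed derivative in this way. Whenever that derivative varies across a copy, its squared mean increases on some smaller copy. Since it is bounded, it must be nearly constant, in an averaged sense, across one of the copies. There the gate can be simplified.

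### 3.3 Stacks of Fixed Depth

Let $T$ be a stack of depth $n$, and set $\Lambda_i=L_1\cdots L_i$ with $\Lambda_0=1$. Each map $\tilde T_i(y)=T_i(\Lambda_{i-1}y)/\Lambda_i$ is the gradient of a $1$-smooth function, and $T=\Lambda_n\tilde T_n\circ\cdots\circ\tilde T_1$. Hence, if $L\ge\max(1,\Lambda_n)$ and $0<\delta\le1$,
$$\frac{T^1(x)-x_1}{\delta}\in\mathcal C(2nd,\,2L/\delta).\tag{1}$$
Applying Theorem 3.2, mollifying a hard function $g$ and taking $v=\delta g\,e_1$ gives the following.

**Corollary 3.3.** For all $n,L\ge1$ and $0<\delta<1$, there is a smooth, compactly supported $v$ with $\operatorname{Lip}(v)\le\delta$ such that every stack $T$ of depth $n$ and certified Lipschitz constant at most $L$ satisfies
$$\|T-(\mathrm{id}+v)\|_{L^\infty(Q)}\ge\frac1{\exp^{(Cn)}(L/\delta)}.$$

Our main theorem says that a generic target defeats all depths and constants at once.

**Theorem 3.4.** A generic $v\in\mathcal V$ has the following property. For every cube $R\subset Q$ and every $n$, if stacks of depth $n$ converge uniformly on $R$ to $\mathrm{id}+v$, then their certified Lipschitz constants tend to infinity. In particular, $\mathrm{id}+v$ agrees with no stack on any nonempty open subset of $Q$.

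The proof is in Appendix B.2. By Baire's theorem, such $v$ exist with arbitrarily small $\operatorname{Lip}(v)$.

Convexity plays no role in the proof, and linear layers and skip connections of bounded norm are allowed. The conclusion therefore also covers the gradient layers of Meunier et al. (2022) and Araujo et al. (2023) acting on $\mathbb R^d$, with any number of hidden neurons.

### 3.4 Stacks of Unlimited Depth

The same targets also give a bound that does not depend on the depth.

**Theorem 3.5.** For every $0<\delta\le c$, there is a $v$ with $\operatorname{Lip}(v)\le\delta$ such that every stack $T$ satisfying
$$\|T-(\mathrm{id}+v)\|_{L^\infty(Q)}\le\exp(-\delta^{-1/2})$$
has certified distortion at least $1+c\,\delta^{2/5}$.

The proof is in Appendix B.3. The next section shows why it matters that the exponent is below $1/2$.

## 4 Removing the Obstruction

### 4.1 Hölder Jacobians

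**Theorem 4.1.** Let $0<\gamma<1$. There are $c_\gamma,C_\gamma>0$, depending on $d$ and $\gamma$, with the following property. If $v\in\mathcal V$ and $\|v\|_{C^{1,\gamma}}\le\delta\le c_\gamma$, then $\mathrm{id}+v$ agrees on $Q$ with a stack of depth $d^2+d+2$ and certified distortion at most $1+C_\gamma\sqrt\delta$. The exponent $1/2$ is optimal at any depth.

The proof is in Appendix C.1. Thus local factorization holds in every class $C^{1,\gamma}$ and fails in $C^1$.

### 4.2 One Additional Coordinate

**Theorem 4.2.** If $v:\mathbb R^d\to\mathbb R^d$ satisfies $\operatorname{Lip}(v)\le\delta\le c$, then there is a stack $T$ on $\mathbb R^{d+1}$, of depth $3d$ and certified distortion at most $1+C\sqrt\delta$, such that $T(x,0)=(x+v(x),0)$ for all $x$.

The proof is in Appendix C.2. It uses the classical fact that every Lipschitz function is the normal derivative of a function with Lipschitz gradient. Azagra et al. (2021) use a sharp form of this fact to prove Kirszbraun's theorem.

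### 4.3 Discussion

Theorems 3.5 and 4.2 show that one spare coordinate achieves a tightness that no amount of depth can match.

Our lower bounds concern very fine scales, and we make no claim that they are visible at the accuracy of a typical experiment. We also do not claim that the tower in Theorem 3.2 or the exponent $2/5$ is optimal. It remains open whether, for fixed small $\delta$, the certified distortion can always stay bounded when the depth grows with the accuracy.

## 5 Conclusion

Stacking BLNNs reaches every small $C^{1,\gamma}$ perturbation of the identity, but it misses a generic $C^1$ perturbation. At fixed depth, the certificate therefore cannot be bounded in terms of the true bi-Lipschitz constants. The cause is the symmetry of the Jacobian of each layer, and one zero-padded coordinate is enough to avoid it near the identity.

## A Self-Similar Targets

For a cube $R=x_R+\ell_RQ$, write $\langle w\rangle_R$ for the mean of $w$ on $R$. The rescaling of a map $F$ to $R$ is
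$$F_R(x)=\frac{F(x_R+\ell_Rx)-F(x_R)}{\ell_R}.$$

### A.1 Construction

Fix an even integer $N\ge2$, and let
$$I_j=\{t\in\mathbb R:\lfloor N^{j+1}t\rfloor\text{ is even}\},\qquad j=1,\dots,d.$$
The *children* of $Q$ are its grid subcubes of side $\ell=N^{-d-1}$ whose interiors lie in $I_1\times\cdots\times I_d$. The children of another cube $R$ are their images under $x\mapsto x_R+\ell_Rx$. The *descendants* are $Q$, its children, their children, and so on.

**Lemma A.1.** For every $\Psi\in\mathcal L$, there is a $2$-Lipschitz function $G$ vanishing outside $Q$ such that $\|G-\Psi\|_\infty\le C/N$ and $G_R=G$ on $Q$ for every descendant $R$.

*Proof.* Set $h_j(t)=2\int_0^t\mathbf 1_{\mathbb R\setminus I_j}$ and $h(x)=(h_1(x_1),\dots,h_d(x_d))$. Each $h_j$ is nondecreasing, fixes $0$ and $1$, and satisfies $|h_j(t)-t|\le N^{-2}$. Thus $\Psi\circ h$ is $2$-Lipschitz, vanishes outside $Q$, and is constant on each child.

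Consider the operator
$$G\longmapsto\Psi\circ h+\sum_{R\text{ child of }Q}\ell\,G\big((\,\cdot-x_R)/\ell\big).$$
At almost every point, at most one term has a nonzero gradient. The operator therefore preserves the set of $2$-Lipschitz functions vanishing outside $Q$. It contracts the sup norm by the factor $\ell$, so it has a fixed point $G$ in this set.

The fixed-point equation gives $G_R=G$ for children, and hence for all descendants. Since $\|G\|_\infty\le1$, it also gives $\|G-\Psi\|_\infty\le\sqrt d\,N^{-2}+\ell$. ∎

### A.2 Freezing Tangential Derivatives

**Definition A.2.** Let $H$ be a Euclidean space. A measurable map $w:Q\to H$ with $\|w\|\le1$ is *$\zeta$-tangential* if, for each $j$, there are $1$-Lipschitz maps $A_i:Q\to H$, $i\ne j$, such that
$$\Big\|w-\sum_{i\ne j}\partial_iA_i\Big\|\le\zeta\quad\text{almost everywhere}.$$

This property passes to $w(x_R+\ell_R\,\cdot)$ for every cube $R\subset Q$.

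**Lemma A.3.** Let $F_1,\dots,F_p$ be $1$-Lipschitz maps from $Q$ to Euclidean spaces, and suppose that $w=(\partial_{j_1}F_1,\dots,\partial_{j_p}F_p)$ is $\zeta$-tangential. Then there is a descendant $R$ with $\ell_R\ge N^{-(d+1)N}$ such that, for every pair $(F,j)=(F_k,j_k)$, the function
$$\mathcal E(x)=F_R(x)-F_R(x-x_je_j)-x_j\langle\partial_jF\rangle_R$$
satisfies
$$\|\mathcal E\|_{L^2(Q)}^2\le C(N^{-1}+\zeta),\qquad\|\mathcal E\|_{L^\infty(Q)}\le C(N^{-1}+\zeta)^{1/(d+2)}.$$
The constant does not depend on $p$ or on the dimensions of the target spaces.

*Proof.* **Step 1: strips preserve means.** Let $i\ne j$ and let $A$ be $1$-Lipschitz. The integral of $\partial_iA$ over the slice $Q\cap\{x_j=t\}$ is an integral of $A|_{x_i=1}-A|_{x_i=0}$, so it is $2$-Lipschitz in $t$.

Cut $Q$ into $N$ equal slabs normal to $e_j$. The means of $\partial_iA$ on the even and odd slabs differ by at most $2/N$. Hence the mean of $w$ on the even slabs differs from $\langle w\rangle_Q$ by at most $d/N+2\zeta$. By rescaling, the same holds in every subcube.

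Now divide a descendant $R$ into $N^d$ equal cubes $P$. The children of $R$ inside $P$ are obtained in $d$ rounds. In round $j$, we keep the even slabs normal to $e_j$ in each current cube and divide them into cubes $N$ times smaller. The mean of $w$ on these children is therefore within
$$\vartheta=d(d/N+2\zeta)$$
of $\langle w\rangle_P$.

**Step 2: the squared mean increases.** Define
$$V(R)=N^{-d}\sum_P\|\langle w\rangle_P-\langle w\rangle_R\|^2.$$
By Jensen's inequality and $\|w\|\le1$, the average of $\|\langle w\rangle_{R'}\|^2$ over the children $R'\subset P$ is at least $\|\langle w\rangle_P\|^2-2\vartheta$. Averaging over $P$, we find a child with
$$\|\langle w\rangle_{R'}\|^2\ge\|\langle w\rangle_R\|^2+V(R)-2\vartheta.$$
Follow such children for $N$ generations, starting at $Q$. The squared means stay in $[0,1]$, so one of the visited cubes satisfies $V(R)\le1/N+2\vartheta$.

**Step 3: integration.** Rescale this cube to $Q$ and put $m=\langle\partial_jF\rangle_Q$. Let $\bar w$ equal $\langle\partial_jF\rangle_P-m$ on each $P$, so that $\|\bar w\|_{L^2}^2\le V$.

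Write $x=(x_j,x')$ and $t=\lfloor Nx_j\rfloor/N$. The integral $\int_0^t\bar w(\tau,x')\,d\tau$ is the mean of $F(t,y)-F(0,y)-tm$ over the grid cell of points $y$ that contains $x'$. It differs from $\mathcal E(x)$ by at most $C/N$. Cauchy–Schwarz then gives $\|\mathcal E\|_{L^2}\le\sqrt V+C/N$, which is the first bound.

Finally, $\mathcal E$ is $3$-Lipschitz and $S=\|\mathcal E\|_\infty\le2$. Its norm is at least $S/2$ on a subset of $Q$ of volume at least $cS^d$. Thus $cS^{d+2}\le\|\mathcal E\|_{L^2}^2$. ∎

## B Proofs of the Lower Bounds

### B.1 Proof of Theorem 3.2

We use two properties of circuits.

**Rescaling.** Let $F\in\mathcal C(s,M)$, $\rho>0$, and let $O$ be orthogonal. Then $F(x_0+\rho Ox)/\rho+b$ also belongs to $\mathcal C(s,M)$. Indeed, rescaling every $z_i$ in the same way replaces each gate $f$ by a gate $f(y_0+\rho\,\cdot)/\rho$ of the same type.

**Substitution.** Suppose that on $Q$ the first gate output $z_1$ is within $\tau$ of $z'(x)+p^\top x$, where $\|p\|\le M$ and:

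- if the first gate is a gradient gate, $z'(x)=f(W'x)$ with $f$ being $1$-Lipschitz, $W'$ singular and $\|W'\|\le M$;
- if the first gate is thin, $z'$ is constant.

Then $2F$ is within $2M^{2s}\tau$ on $Q$ of a member of $\mathcal C(s-1,M^4)$.

To see this, note that $z'$ is the output of a thin gate in the first case and needs no gate in the second. Constants are absorbed by translating later gates and changing the output bias. Absorbing $p^\top x$ and the factor $2$ into the linear maps raises their norms to at most $2M(1+M)\le M^4$. An error $\tau$ in $z_1$ changes $F$ by at most $M(1+M)^{s-1}\tau\le M^{2s}\tau$.

**Lemma B.1.** For $s\ge1$, $M\ge2$ and every even $N\ge2$,
$$e(s-1,M^4)\le CM^{2s+2}N^{-1/(2d+4)}+N^{CN}e(s,M).\tag{2}$$

*Proof.* Fix $\Psi\in\mathcal L$ and take $G$ from Lemma A.1. Choose a $(1/N)$-net of the orthogonal group with at most $(CN)^{d^2}$ elements. For some $\rho\ge N^{-C}$, we can place disjoint rotated cubes $x_O+\rho OQ$ inside $Q$, one for each $O$ in the net. Define $g\in\mathcal L$ by
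$$g(x_O+\rho Oy)=\tfrac\rho2G(y)\qquad(y\in Q),$$
and set $g=0$ elsewhere.

Let $\epsilon>e(s,M)$ and choose $F\in\mathcal C(s,M)$ within $\epsilon$ of $g$. Rescale $F$ to any one of the rotated cubes and then to any descendant $R$ with $\ell_R\ge N^{-(d+1)N}$. Since $G_R=G$, the resulting circuit $\hat F$ satisfies
$$\|2\hat F-\Psi\|_{L^\infty(Q)}\le C/N+N^{CN}\epsilon.\tag{3}$$

If $F$ has no gates, then $2\hat F\in\mathcal C(s-1,M^4)$ already. Otherwise, let $u(x)=f(Wx)$ be the output of its first gate, and put
$$\sigma=N^{-1/(2d+4)},\qquad\Lambda=M^2/\sigma.$$
Note that $\Lambda N^{-1/(d+2)}=M^2\sigma$. We choose $O$ and $R$ so that substitution applies to $\hat F$ with $\tau\le CM^2\sigma$.

*Case 1: $f$ is a gradient gate and $W$ has a singular value at most $\sigma$.* Take any $O$ and $R=Q$. Replacing that singular value by zero changes the rescaled gate output by at most $\sqrt d\,\sigma$ on $Q$.

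*Case 2: $f=\partial_k\phi$ and $\|W^{-1}\|<1/\sigma$.* Write $W^{-1}e_k=\mu b$, with $\|b\|=1$ and $0<\mu<1/\sigma$, and choose a unit vector $a\perp b$. The function $\psi(x)=\phi(Wx)$ is $M^2$-smooth and $u=\mu\,\partial_b\psi$. With $\tilde u=\mu\,\partial_a\psi$, we have
$$\partial_au=\partial_b\tilde u\quad\text{almost everywhere},\qquad\operatorname{Lip}(u),\operatorname{Lip}(\tilde u)\le\Lambda.$$

Choose $O$ in the net with $Oe_1$ and $Oe_2$ within $1/N$ of $a$ and $b$. Rescale $u$ and $\tilde u$ to the corresponding cube, keeping their names. Then $|\partial_1u-\partial_2\tilde u|\le2\Lambda/N$. Hence $\partial_1u/\Lambda$ is $(2/N)$-tangential: we use $A_1=u/\Lambda$ when $j\ne1$, and $A_2=\tilde u/\Lambda$ when $j=1$.

Lemma A.3 gives a descendant $R$ such that, on $Q$,
$$\big|u_R(x)-u_R(x-x_1e_1)-x_1\langle\partial_1u\rangle_R\big|\le CM^2\sigma.$$
The map $x\mapsto x-x_1e_1$ is a singular projection, and $|\langle\partial_1u\rangle_R|\le M$. Thus substitution applies.

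*Case 3: $f$ is thin.* The kernel of $W$ contains a unit vector. Choose $O$ so that $O(1,\dots,1)^\top/\sqrt d$ is within $1/N$ of it. After rescaling,
$$\Big|\sum_i\partial_iu\Big|\le\sqrt d\,M/N.$$
For each $j$,
$$\nabla u-\sum_{i\ne j}\partial_i\big((e_i-e_j)u\big)=e_j\sum_i\partial_iu.$$
So $\nabla u/\Lambda$ is $(C/N)$-tangential. Apply Lemma A.3, and use its sup norm bound to set the coordinates to zero one at a time. This gives $|u_R(x)-\langle\nabla u\rangle_R^\top x|\le CM^2\sigma$, and substitution applies again.

In each case, substitution and (3) put $\Psi$ within $CM^{2s+2}\sigma+N^{CN}\epsilon$ of $\mathcal C(s-1,M^4)$. Let $\epsilon\downarrow e(s,M)$ and take the supremum over $\Psi$. ∎

*Proof of Theorem 3.2.* For $0\le k\le s$, set $M_k=M^{4^{s-k}}$ and $\epsilon_k=e(k,M_k)$. Circuits of size zero are affine, so the target $\operatorname{dist}(x,\mathbb R^d\setminus Q)$ shows that $\epsilon_0\ge1/4$.

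Let $P=M_0^{2s+2}$. Suppose that $\epsilon_{k-1}\ge1/Y$ with $Y\ge P$. In (2), take the smallest even $N\ge(2CY^2)^{2d+4}$. The first term on the right is then at most $1/(2Y)$, so
$$\epsilon_k\ge\frac{N^{-CN}}{2Y}\ge\frac1{\exp^{(2)}(Y)},$$
provided that $Y$ is at least some constant $Y_0(d)\ge4$. By induction, $\epsilon_s\ge1/\exp^{(2s)}(\max(P,Y_0))$. Finally,
$$\log\log P\le M+3s+3\le\exp^{(s+1)}(M),$$
which gives the stated bound. ∎

### B.2 Proof of Theorem 3.4

For integers $s\ge0$ and $M\ge2$ and a rational cube $R\subset Q$, let $\mathcal K(s,M,R)$ consist of those $v\in\mathcal V$ for which $v^1$ is a uniform limit on $R$ of members of $\mathcal C(s,M)$. This set is closed. We show that its interior is empty.

Fix $v\in\mathcal V$ and $0<\tau<1$, and set $M'=(M+\operatorname{Lip}(v))/\tau$. By Theorem 3.2 and mollification, there is a $1$-Lipschitz $g\in C_c^\infty(\mathbb R^d)$ at positive distance from $\mathcal C(s,M')$ on $Q$. Let $x_0$ be the center of $R$ and define
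$$v_r(x)=v(x)+\tau r\,g\big((x-x_0)/r\big)e_1.$$
For small $r$, this map belongs to $\mathcal V$ and is within $\tau$ of $v$. If $v_r\in\mathcal K(s,M,R)$, then by rescaling the function
$$\frac{v_r^1(x_0+rx)-v^1(x_0)-r\nabla v^1(x_0)^\top x}{\tau r}$$
lies in the uniform closure of $\mathcal C(s,M')$ on $Q$. But this function converges uniformly to $g$ as $r\to0$. Hence $v_r\notin\mathcal K(s,M,R)$ for small $r$.

A generic $v$ therefore avoids all of these countably many sets. Suppose that stacks of depth $n$ converge to $\mathrm{id}+v$ on a cube, and that a subsequence has bounded certified Lipschitz constants. Then (1) places $v$ in one of the sets. ∎

### B.3 Proof of Theorem 3.5

For vector fields $p,q$, write
$$\operatorname{curl}q=Dq-Dq^\top,\qquad\Omega(p,q)=Dp^\top Dq-Dq^\top Dp.$$

**The target.** Fix a nonzero smooth function $\chi$ supported in the interior of $Q$, and put $\theta=\partial_1\partial_2\chi$. Let $\Psi\in\mathcal L$ be a fixed positive multiple of $\partial_2\theta$. Let $N$ be the smallest even integer at least $\delta^{-2/5}$. Take $G$ from Lemma A.1 and set $v=\frac\delta2Ge_1$.

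**The curl of a stack.** Let $T$ be as in the theorem, with certified distortion $K$. We may assume that $K<2$. Enlarging the $L_i$ arbitrarily little, we may also assume that every $\lambda_i=L_i/\alpha_i-1$ is positive. Set $\lambda=\sum_i\lambda_i\le K-1$ and
$$X_0=\mathrm{id},\qquad X_i=\frac{T_i\circ\cdots\circ T_1}{\alpha_1\cdots\alpha_i},\qquad\xi_i=\frac{X_i-X_{i-1}}{\lambda_i}.$$

The layers are bi-Lipschitz, so the chain rule holds almost everywhere. It gives $D\xi_i=H_iDX_{i-1}$, with $H_i$ symmetric and $\|H_i\|\le1$. Since $\|DX_i\|\le K$, it follows that
$$\operatorname{Lip}(\xi_i)\le2,\qquad\|DX_i-I\|\le2\lambda,\qquad\|\operatorname{curl}\xi_i\|\le4\lambda.$$
It also follows that $\Omega(X_{i-1},\xi_i)=0$. Expand $X_{i-1}=\mathrm{id}+\sum_{j<i}\lambda_j\xi_j$, multiply by $\lambda_i$ and sum over $i$. With $a=\prod_i\alpha_i$, this yields
$$\operatorname{curl}T=-a\sum_{j<i}\lambda_i\lambda_j\,\Omega(\xi_j,\xi_i).\tag{4}$$
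Here $a\le\|T(e_1)-T(0)\|\le3$.

**Freezing all layers together.** Define the $2$-Lipschitz maps
$$F^k=\big(\sqrt{\lambda_i/\lambda}\;\xi_i^k\big)_{i\le n}:Q\to\mathbb R^n.$$
They satisfy $\|\partial_jF^k-\partial_kF^j\|\le4\lambda$. Therefore $w=(\partial_jF^k)_{j\ne k}/(2d)$ is $C\lambda$-tangential: for a given $j$, replace each component $\partial_jF^k$ by $\partial_kF^j$. Let $R$ be the descendant supplied by Lemma A.3.

Call a vector field *split* if the off-diagonal entries of its Jacobian are constant. For each $i$ and $k$, subtract the linear function $\sum_{j\ne k}x_j\langle\partial_j\xi_i^k\rangle_R$ from $(\xi_i^k)_R$, average over all variables except $x_k$, and add the linear function back. This produces split, $C$-Lipschitz fields $\bar\xi_i$.

Averaging over $x_j$ is the orthogonal projection in $L^2(Q)$ onto functions independent of $x_j$, and these projections commute. By Lemma A.3, the errors $\eta_i=\|(\xi_i)_R-\bar\xi_i\|_{L^2(Q)}$ thus satisfy
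$$\sum_i\frac{\lambda_i}\lambda\,\eta_i^2\le C(N^{-1}+\lambda).\tag{5}$$

**Testing the curl.** Let $J(p,q)=\int_Q\theta\,\Omega(p,q)_{12}$. This form is antisymmetric. For Lipschitz fields, mollifying $q$ and integrating by parts gives
$$J(p,q)=-\sum_k\int_Qp^k\big(\partial_1\theta\,\partial_2q^k-\partial_2\theta\,\partial_1q^k\big),$$
so $|J(p,q)|\le C\|p\|_{L^2}\operatorname{Lip}(q)$.

If $p$ and $q$ are split, then $\Omega(p,q)_{12}$ is a function of $x_1$ plus a function of $x_2$, and hence $J(p,q)=0$. Therefore $|J((\xi_j)_R,(\xi_i)_R)|\le C(\eta_i+\eta_j)$. By (4), (5) and Cauchy–Schwarz,
$$\Big|\int_Q\theta\,(\operatorname{curl}T_R)_{12}\Big|\le C\lambda^2\sqrt{N^{-1}+\lambda}.\tag{6}$$

On the other hand, Lemma A.1 gives, as $\delta\to0$,
$$\big\|T_R-\mathrm{id}-\tfrac\delta2\Psi e_1\big\|_{L^\infty(Q)}\le\frac{C\delta}N+2N^{(d+1)N}\exp(-\delta^{-1/2})=o(\delta).$$
After integration by parts, the left side of (6) equals $\frac\delta2\int_Q\Psi\,\partial_2\theta+o(\delta)$, which is at least $c\delta$. Thus $c\delta\le\lambda^2\sqrt{\delta^{2/5}+\lambda}$. This forces $K-1\ge\lambda\ge c\delta^{2/5}$. ∎

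## C Proofs of the Positive Results

### C.1 Proof of Theorem 4.1

In this proof, constants may also depend on $\gamma$. Extend $v|_Q$ periodically, and let $\mathcal X$ be the space of $\mathbb Z^d$-periodic $C^{1,\gamma}$ vector fields. We use the Schauder estimate: on periodic functions of mean zero, $\Delta^{-1}$ is bounded from $C^{k,\gamma}$ to $C^{k+2,\gamma}$ for $k=0,1$.

**A bilinear operator.** In distributions, $\Omega(p,q)=\operatorname{curl}(Dp^\top q)$. Define
$$Z(p,q)^i=\sum_j\partial_j\Delta^{-1}\Omega(p,q)_{ij}.$$
This is a bounded bilinear map $\mathcal X\times\mathcal X\to\mathcal X$. It differs from $Dp^\top q$ by a gradient, so $\operatorname{curl}Z(p,q)=\Omega(p,q)$. For a constant symmetric matrix $S$, it follows that
$$\Omega(x+p,\;Sx+q)=\operatorname{curl}\big(q-Sp+Z(p,q)\big).\tag{7}$$

**A linear decomposition.** Let $m=d(d+1)/2+1$, and let $B_1,\dots,B_{m-1}$ be a basis of the symmetric matrices with $\|B_k\|\le1$. For $0<t\le1/2$, put $S_k=(I+tB_k)^{-1}$ for $k<m$, and $S_m=I$.

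Given $w\in\mathcal X$ with mean $\bar w$, let $U=\Delta^{-1}(w-\bar w)$. Define functions $\psi_k$ by
$$DU+DU^\top-(\operatorname{div}U)I=\sum_{k<m}\psi_kB_k.$$
Taking the divergence gives $w-\bar w=\sum_kB_k\nabla\psi_k$. Set
$$P_kw=t^{-1}S_k^{-1}\nabla\psi_k\quad(k<m),\qquad P_mw=\bar w-t^{-1}\sum_{k<m}\nabla\psi_k.$$
Then $\sum_kP_kw=w$, each $S_kP_kw$ is curl-free, and $\|P_k\|_{\mathcal X\to\mathcal X}\le C/t$.

**The nonlinear system.** We seek $r_k,q_k\in\mathcal X$ for $1\le k\le m$. Writing $p_k=\sum_{j\le k}r_j$ and $y_k=S_k^{-1}Z(r_k,q_k)$, we require
$$r_k=y_k+P_k\Big(v-\sum_jy_j\Big),\qquad q_k=S_kp_{k-1}-Z(p_{k-1},q_k).\tag{8}$$
Substitute the first set of equations into the linear term $S_kp_{k-1}$. The system for $\omega=(r_k,q_k)_k$ becomes $\omega=\omega_0+\mathcal B(\omega,\omega)$, where $\mathcal B$ is bilinear and
$$\|\omega_0\|\le C_0\delta/t,\qquad\|\mathcal B\|\le C_0/t,$$
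with $C_0$ independent of $t$. Choose $t=3C_0\sqrt\delta$, so that $4\|\mathcal B\|\|\omega_0\|\le4/9$. The contraction principle on the ball of radius $2\|\omega_0\|$ gives a solution with $\|\omega\|\le\sqrt\delta$.

**The layers.** Define $X_{2k}(x)=x+p_k(x)$ and $X_{2k-1}(x)=S_kx+q_k(x)$. By (8), $p_m=v$ and $S_kr_k-Z(r_k,q_k)$ is curl-free. Equations (7) and (8) then give $\Omega(X_{i-1},X_i)=0$ for all $i$.

Since $\|DX_i-I\|\le C\sqrt\delta<1$, each $X_i$ is a diffeomorphism of $\mathbb R^d$. The Jacobian of $T_i=X_i\circ X_{i-1}^{-1}$ at $X_{i-1}(x)$ is
$$DX_{i-1}^{-\top}\big(DX_{i-1}^\top DX_i\big)DX_{i-1}^{-1}.$$
It is symmetric and within $C\sqrt\delta$ of $I$, so $T_i$ is a $(1-C\sqrt\delta,1+C\sqrt\delta)$-layer. These $2m=d^2+d+2$ layers compose to $\mathrm{id}+v$ on $Q$.

For optimality, take $v=\delta v_0$, where $v_0\in\mathcal V$ is smooth, $\|v_0\|_{C^{1,\gamma}}\le1$ and $\operatorname{curl}v_0\not\equiv0$. If a stack with certified distortion $K<2$ agrees with $\mathrm{id}+v$ on $Q$, then (4) gives $c\delta\le(K-1)^2$. ∎

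### C.2 Proof of Theorem 4.2

**Lifting to a graph.** Fix $\varrho\in C_c^\infty(\mathbb R^d)$ with integral one. For a Lipschitz function $k:\mathbb R^d\to\mathbb R$, define on $\mathbb R^{d+1}$
$$\phi(x,y)=y\int k(x+yz)\varrho(z)\,dz.$$
Integration by parts gives
$$\nabla_x\phi=-\int k(x+yz)\nabla\varrho(z)\,dz,\qquad\partial_y\phi=\int k(x+yz)\big(\varrho-\operatorname{div}(z\varrho)\big)(z)\,dz.$$
Thus $\nabla\phi$ is $C\operatorname{Lip}(k)$-Lipschitz and $\nabla\phi(x,0)=(0,k(x))$.

When $\operatorname{Lip}(k)$ is small, $U_k=\mathrm{id}+\nabla\phi$ is a layer of distortion at most $1+C\operatorname{Lip}(k)$, and $U_k(x,0)=(x,k(x))$. By Legendre-Fenchel duality, $U_k^{-1}$ is a layer with the same distortion.

**Changing one coordinate.** Suppose that $\operatorname{Lip}(g)\le2\delta$, and let $t=\sqrt\delta$. The symmetric linear map $S(x,y)=(x+tye_j,\;y+tx_j)$ is a $(1-t,1+t)$-layer, and
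$$S\circ U_{g/t}(x,0)=\big(x+g(x)e_j,\;g(x)/t+tx_j\big).$$
Since $x\mapsto x+g(x)e_j$ is a bi-Lipschitz bijection, the last coordinate equals $k(x+g(x)e_j)$ for some $k$ with $\operatorname{Lip}(k)\le C\sqrt\delta$. The three layers $U_k^{-1}\circ S\circ U_{g/t}$ therefore send $(x,0)$ to $(x+g(x)e_j,0)$.

**Changing all coordinates.** Let $\Phi_j=\mathrm{id}+\sum_{i\le j}v^ie_i$. Then
$$\Phi_j\circ\Phi_{j-1}^{-1}=\mathrm{id}+(v^j\circ\Phi_{j-1}^{-1})e_j,\qquad\operatorname{Lip}(v^j\circ\Phi_{j-1}^{-1})\le\frac\delta{1-\delta}\le2\delta.$$
Applying the previous step for $j=1,\dots,d$ gives $3d$ layers that send $(x,0)$ to $(x+v(x),0)$. Each has distortion at most $1+C\sqrt\delta$, which proves the theorem. ∎
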